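# The Approximation Threshold of Storage Allocation with Small Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two problems on a path with non-uniform edge capacities. In the storage allocation problem (SAP), a maximum weight set of tasks must be drawn as disjoint rectangles below the capacities. In extended dynamic storage allocation (EDSA), proposed by Bar-Yehuda, Beder and Rawitz [Algorithmica 2017], all tasks must be drawn, and the capacities are to be scaled by the least possible factor $\rho\ge1$. We study $\delta$-small instances, in which each task demands at most a $\delta$ fraction of every capacity on its path, where $\delta$ is part of the input. For every constant $\varepsilon>0$, we prove that both problems are NP-hard to approximate within $1+\delta^{1/4+\varepsilon}$, even if all capacities are within a factor 2 of each other. The exponent is tight: for $\delta$ below an absolute constant, both problems have deterministic polynomial time algorithms with ratio $1+O(\delta^{1/4}\log^2(1/\delta))$. The algorithm for EDSA answers the question with which Bar-Yehuda et al. conclude their paper.

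**Keywords** Approximation algorithms · Hardness of approximation · Dynamic storage allocation · Rectangle packing · Storage allocation

## 1 Introduction

The input to the UNSPLITTABLE FLOW PROBLEM ON PATHS (UFPP) is a path $P=(V,E)$ with a capacity $c_e$ on every edge, together with a set $J$ of $n$ tasks. A task $j$ is described by a subpath $I_j$, a demand $d_j>0$ and a weight $w_j\ge0$. For $S\subseteq J$ we write $S(e)$ for the tasks of $S$ whose paths contain $e$. One looks for a heaviest set $S$ such that the total demand of $S(e)$ is at most $c_e$ on every edge.

The STORAGE ALLOCATION PROBLEM (SAP) has the same input, but it models resources, such as memory or spectrum, of which a task needs one fixed interval. A solution is a set $S$ with heights $h(j)\ge0$, and task $j$ *occupies* the interval $[h(j),h(j)+d_j)$. We call $h$ a *packing* of $S$ if tasks that share an edge occupy disjoint intervals. Let $b(j)=\min_{e\in I_j}c_e$. The packing is *within* $\rho c$ if $h(j)+d_j\le\rho\, b(j)$ for all $j\in S$. SAP asks for a heaviest set that has a packing within $c$. An instance is *$\delta$-small* if $d_j\le\delta\, b(j)$ for all $j$.

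Bar-Yehuda, Beder and Rawitz [3] obtained the first constant ratio for SAP, namely $9+\varepsilon$. The largest share of it, $4+\varepsilon$, comes from the small tasks. This led them to ask for an algorithm that packs *all* of a given set of small tasks within $\rho c$, for the least possible $\rho$. We call this problem EXTENDED DYNAMIC STORAGE ALLOCATION (EDSA). We require $\rho\ge1$, so that tasks remain small after scaling.

In this paper we determine how well small instances of the two problems can be approximated as a function of $\delta$.

### 1.1 Related Work

With uniform capacities, packing all tasks at minimum height is the DYNAMIC STORAGE ALLOCATION problem (DSA). Stockmeyer proved it strongly NP-hard (see [7, Problem SR2]). Let $L$ be the largest total demand on an edge. Gergov [8] showed that height $3L$ suffices. For demands at most $\delta L$, Buchsbaum et al. [4] achieved height $(1+O(\delta^{1/7}))L$. They also gave instances that need height $(1+\Omega(\delta^{1/2+\varepsilon}))L$. The latter bound compares the optimum with $L$, and does not imply hardness of approximation. Bar-Yehuda et al. [2] used the algorithm of [4] to turn UFPP solutions into SAP solutions under uniform capacities.

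Mömke and Wiese [12] improved the ratio for SAP to $2+\varepsilon$. Their result includes an LP-based $(1+\varepsilon)$-approximation for the case where $\delta$ is sufficiently small in terms of $\varepsilon$. In [13] they went below 2 for uniform capacities, and in quasi-polynomial time for quasi-polynomially bounded capacities. They also gave a quasi-polynomial time approximation scheme with resource augmentation. UFPP has a PTAS [9]. Kar et al. [10] ruled out an asymptotic PTAS for partitioning the tasks into the fewest SAP solutions.

We know of no earlier work that determines the best dependence of the ratio on $\delta$ for SAP or for EDSA.

### 1.2 Our Contribution

We show that, unless P = NP, the best ratio of a polynomial time algorithm on $\delta$-small instances is $1+\delta^{1/4\pm o(1)}$ as $\delta\to0$, for both SAP and EDSA. Here $\delta$ is part of the input, and the polynomial bounding the running time does not depend on it. In our hard instances $\delta$ is inverse polynomial in the input size. We make no hardness claim for a fixed $\delta$.

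The lower bound is our main result. The reduction divides the storage space into $M$ bands and each band into $M^2$ cells. Every cell has height about $M$ and contains its own copies of a 3-PARTITION instance. Demands are at most 1, so $\delta\approx M^{-4}$. We prove that a solution that loses much less than a $1/M$ fraction of the weight must solve 3-PARTITION in some cell.

The main difficulty is that a $1/M$ fraction of the space is as large as a whole band. It could be lent to the bands one after another in order to rearrange them. We prevent this by making the band index non-decreasing along almost every horizontal line, while the capacities force it to be equal at the two ends of the line.

For the upper bound we distribute the tasks among thin strips by LP-rounding. We pack each strip after splitting its tasks into a small number of laminar families.

The borrowed ingredients are as follows. Stacking strips is from [3], and the use of a linear program that assigns heights to small tasks is from [12]. Boxing, and its repetition for tiny tasks, is from [4]. Rounding the load profile of the tasks through one edge is familiar from [1]. Our recursive splitting is related to methods for coloring circle graphs [5, 6], and our LP-rounding follows [11].

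### 1.3 Paper Organization

Notation and standard facts are collected in Sect. 2, and the two theorems are stated in Sect. 3. Section 4 is devoted to the lower bound and Sect. 5 to the algorithm. Section 6 lists open questions.

## 2 Preliminaries

We write $d(S)$ and $w(S)$ for total demand and total weight. The *load* of $S$ on $e$ is $d(S(e))$, and $\mathrm{LOAD}(S)=\max_e d(S(e))$. The *top* of a task is $h(j)+d_j$, and the *makespan* of a packing is its largest top. A family of paths is *laminar* if any two of them are nested or edge-disjoint. For a set $Y$ of heights, $|Y|$ denotes its total length.

**Observation 1** *All tasks of a $\delta$-small instance can be packed within $n\delta c$.*

*Proof* Put the tasks on top of one another in non-decreasing order of $b(j)$. □

**Observation 2** *Given a task set $T$ and an integer $K\ge1$, one can find in polynomial time a set $T'\subseteq T$ such that $\min\{K,|T(e)|\}\le|T'(e)|\le2K$ for every $e$.*

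*Proof* Take an inclusion-minimal set $T'$ that satisfies the first inequality. Each of its tasks uses an edge $f$ with $|T'(f)|\le K$. Hence a task of $T'(e)$ uses the nearest such edge to the left of $e$ or the nearest one to its right, where $e$ itself is allowed. □

**Observation 3** *Any task set $T$ can be split in polynomial time into $T_1$ and $T_2$ such that $|T_1(e)|$ and $|T_2(e)|$ differ by at most 1 for every $e$.*

*Proof* The system $\lfloor|T(e)|/2\rfloor\le\sum_{j\in T(e)}x_j\le\lceil|T(e)|/2\rceil$, $0\le x_j\le1$, is satisfied by $x\equiv\frac12$. Its matrix is totally unimodular, so any vertex of it gives the split. □

## 3 Statement of Results

We begin with the lower bound.

**Theorem 1** *Fix $\varepsilon>0$ and $\delta_1>0$. Given a number $\delta\le\delta_1$ and a $\delta$-small instance with $\max_ec_e\le2\min_ec_e$, it is NP-hard to distinguish between the following cases:*

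(i) *$J$ has a packing within $c$.*

(ii) *Every SAP solution has weight less than $(1-\delta^{1/4+\varepsilon})\,w(J)$, and $J$ has no packing within $(1+\delta^{1/4+\varepsilon})\,c$.*

*In particular, unless P = NP, neither SAP nor EDSA has a polynomial time algorithm whose ratio on $\delta$-small instances is at most $1+\delta^{1/4+\varepsilon}$ for all $\delta\le\delta_1$.*

The next theorem shows that the exponent $1/4$ is attained.

**Theorem 2** *There is a constant $\delta_0>0$ such that SAP and EDSA have deterministic algorithms with ratio $1+O(\delta^{1/4}\log^2(1/\delta))$ on $\delta$-small instances with arbitrary capacities, for all $\delta\le\delta_0$. The running time is bounded by a polynomial in the input size that does not depend on $\delta$.*

Theorem 1 is proved in Sect. 4 and Theorem 2 in Sect. 5.

## 4 Hardness for Small Tasks

The reduction is from 3-PARTITION. We are given positive integers $z_1,\dots,z_{3p}$ with sum $pZ$, and must decide whether they can be divided into $p$ groups of sum $Z$. This is NP-complete even when $Z$ is polynomial in $p$ [7]. We first rewrite it as an ordering problem.

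### 4.1 An Ordering Problem

Let $X$ be a set of $7p$ *parts*. It consists of $3p$ *items* of sizes $z_1,\dots,z_{3p}$, and of $2p$ *pads* and $2p$ *posts*, all of size 1. Each pad is matched with its own post. We write $z_x$ for the size of a part $x$ and $z(A)$ for the size of a set $A$. Let $s=z(X)=p(Z+4)\ge7p$.

A *constraint* is a pair $(U,q)$ with $U\subseteq X$. We use the following constraints:

- (C1) $(\{x\},z_x)$, for every part $x$;
- (C2) $(\{x,x'\},2)$, for every pad $x$ and its post $x'$;
- (C3) $(X,s)$;
- (C4) $(U_0,Z+2)$, where $U_0$ consists of all items and all pads.

A *run* of $U$ in a linear ordering of $X$ is a maximal sequence of consecutive parts that belong to $U$. The ordering is *valid* if, for every constraint $(U,q)$, the size of each run of $U$ is divisible by $q$. Constraints (C1) and (C3) hold in every ordering. Their role will be to keep parts from being split in a packing.

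**Lemma 4** *A valid ordering exists if and only if the 3-PARTITION instance is solvable.*

*Proof* Given a solution, list each group in the form post, pad, items, pad, post, with matched pads and posts adjacent. This ordering is valid.

Conversely, in a valid ordering every pad is adjacent to its post, and so it is at an end of a run of $U_0$. Thus each run of $U_0$ has at most two pads, and there are at least $p$ runs. Each has size at least $Z+2$, while $z(U_0)=p(Z+2)$. Hence there are exactly $p$ runs, each with two pads and with items of total size $Z$. □

### 4.2 Constructing the Instance

Let $k\ge1$ be an integer, to be chosen later, and define

$$M=2^k,\qquad N=100ks,\qquad \mu=NM^3,\qquad B=M\mu=NM^4 .$$

Let $R=\{1,\dots,100k\}\times X$ consist of $100k$ *copies* of $X$. Sizes are inherited from $X$, so $z(R)=N$. For $1\le i\le M$, *band* $i$ is the interval $[B+(i-1)\mu,\,B+i\mu)$.

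Let $D=\{0,\dots,M-1\}$. A *type* is a tuple $(i,a,a',r)$, where $i$ is a band, $a,a'\in D$ and $r\in R$. Its *mass* is $z_rM$, its *left label* is $(a,r)$, and its *right label* is $(a',r)$. The types of one band have total mass $\mu$.

**Tests.** The path has a left side and a right side, and each side has a sequence of *tests*. A test consists of a partition of the label set $D\times R$ into *blocks*, a designation of some blocks as *active*, and a *modulus* $q\le N$. On each side we start from the partition into singletons. Each test is obtained from the current partition by merging blocks. There are two kinds of tests.

- The test for constraint $(U,q)$ and copy $\kappa$ merges $\{a\}\times\{\kappa\}\times U$ into one block, for every $a\in D$. These $M$ blocks are the active ones, and the modulus is $q$.
- The *bit test* $\ell$, for $1\le\ell\le k$, has the blocks $\{a\}\times R$. Such a block is active if the $\ell$th bit of $a$ is 0. The modulus is $N$.

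The left side has the tests for (C1) in all copies, then those for (C2), then those for (C3), and then the $k$ bit tests. The right side has the tests for (C4) in all copies, followed by the $k$ bit tests. In this order each new block is indeed a union of current blocks. There are $100k(9p+2)+2k\le2N$ tests in total.

We say that a type belongs to a block, or is active in a test, if this is true of its label on the relevant side.

**The path.** Edges are *heavy* or *light*. We use three kinds of subpaths.

- A *slot* has $M$ vertices joined by light edges. They are numbered $1,\dots,M$ from left to right, **on both sides of the path**.
- A *junction* of a test has one slot for each block of the test. Consecutive slots are joined by a heavy edge.
- A *plateau* consists of $M$ heavy edges.

The middle of $P$ is a single heavy edge. Moving outward on either side, each test in turn contributes a first junction, a first plateau, a second junction and a second plateau. The side ends with $M+1$ heavy edges, called *steps* $M,M-1,\dots,0$ in outward order. Step $i$ has capacity $B+i\mu$, and all other edges have capacity $2B$. The number of heavy edges is at most

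$$4N(MN+M)+2(M+1)+1\le5N^2M. \tag{1}$$

**The tasks.** There are $B$ *base* tasks of demand 1 that use all of $P$. The other tasks come in *bundles* of identical tasks, and each bundle is associated with a band $i$. When a bundle of band $i$ starts or ends in a slot, it does so at vertex $i$ of that slot.

Every type has a *central* bundle. Its tasks have demand 1, and their total demand is the mass of the type. It connects the innermost left junction to the innermost right junction, using the slots of the blocks to which the type belongs.

Now fix a band $i$, a test with modulus $q$, and a block $g$ of this test. Let $m$ be the total mass of the types of band $i$ that belong to $g$. Let $v$ and $v'$ be vertex $i$ of the slot of $g$ in the first and second junction of the test. Let $v''$ be vertex $i$ of the slot of the block containing $g$ in the first junction of the next test. If there is no next test, $v''$ is the outer endpoint of step $i$.

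- If $g$ is inactive, we add a bundle of $m$ tasks of demand 1 between $v$ and $v''$. These are *walls* of the test.
- If $g$ is active, we add a bundle of $m$ tasks of demand 1 between $v$ and $v'$. We also add a bundle of $m/\alpha$ tasks of demand $\alpha=\frac{qM}{qM+1}$ between $v'$ and $v''$. For an active block $m$ is a multiple of $qM$, so $m/\alpha$ is an integer.

Finally, $w_j$ is $d_j$ times the number of heavy edges in $I_j$. The instance is $(1/B)$-small, its capacities lie in $[B,2B]$, and its size is polynomial in $N$ and $M$.

The *route* of a type of band $i$ consists of its central bundle and of the bundles defined for $i$ and the blocks to which the type belongs. The paths of a route partition the subpath that extends from the left step $i$ to the right step $i$. The total demand of a bundle equals the total mass of the types whose routes contain it.

Hence the tasks of band $i$ have load exactly $\mu$ on that subpath, and $d(J(e))=c_e$ for every $e$. By (1),

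$$w(J)=\sum_{e\text{ heavy}}c_e\le10N^2MB. \tag{2}$$

### 4.3 Packing All Tasks

**Lemma 5** *If $X$ has a valid ordering, then $J$ has a packing within $c$.*

*Proof* Put the base tasks in $[0,B)$. Divide band $i$ into $M^2$ *cells* of length $NM$, one for each pair $(a,a')$. In the cell of $(a,a')$, list the copies of $X$ one after another, each in the valid ordering. Following this list, give each type $(i,a,a',r)$ an interval of length $z_rM$.

Assign to each bundle the union of the intervals of the types whose routes contain it. The length of this set equals the total demand of the bundle. Since all intervals have integer lengths, a bundle of unit tasks tiles its set.

Consider a bundle of demand $\alpha$, which comes from an active block of a test with modulus $q$. For a bit test its set is a union of cells. For a constraint test it is a union of intervals that correspond to runs. In both cases these intervals have lengths divisible by $qM=(qM+1)\alpha$, so this bundle also tiles its set.

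Two bundles that receive a common height lie on a common route, and are therefore edge-disjoint. Finally, the tasks of band $i$ satisfy $b(j)\ge B+i\mu$. □

### 4.4 Recovering an Ordering

Throughout this section $(S,h)$ is a SAP solution and $\Delta=w(J)-w(S)$. A height $y$ is *covered* on $e$ if a task of $S(e)$ occupies it. By (2), $\Delta$ is the sum, over all heavy edges $e$, of the uncovered length of $[0,c_e)$.

Call $y\in[B,2B)$ *perfect* if it is covered on every heavy edge of capacity greater than $y$. The heights of $[B,2B)$ that are not perfect have total length at most $\Delta$. The next lemma is the place where the non-uniform capacities are used.

**Lemma 6** *Let $y$ be a perfect height in band $i$. There is a type of band $i$ such that the tasks occupying $y$ consist of one task from each bundle on its route.*

*Proof* The tasks that occupy $y$ have edge-disjoint paths, and none of them is a base task. List them from left to right. The first one uses the left step $i$, so its band $i'$ satisfies $i'\le i$. It also uses the left step $i'$, so $y<B+i'\mu$, and $i'=i$. Likewise, the last task belongs to band $i$.

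Between two consecutive tasks of the list there are only light edges. Therefore one ends and the next starts in the same slot. Since slots are numbered from left to right, the band index does not decrease along the list. It is thus equal to $i$ throughout, and consecutive tasks share an endpoint.

The task that covers the middle edge is central, and it determines a type. At most one bundle leads outward from any slot vertex. Hence the remaining tasks follow the route of this type. □

We call this type *the type of $y$*. The perfect heights of a given type are occupied by its central bundle, so their total length is at most its mass.

Fix a test with modulus $q$. Remove from $[0,2B)$ the intervals occupied by the base tasks of $S$ and by the walls of this test that are in $S$. The maximal remaining intervals are the *gaps* of the test. All walls of the test use both of its plateaus, so Lemma 6 gives the following.

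**Observation 7** *A perfect height lies in a gap of a test if and only if its type is active in that test.*

For a gap $G$, let $\mathrm{err}(G)$ be the distance from $|G|$ to the nearest integer multiple of $qM$, possibly zero.

**Lemma 8** *The sum of $\mathrm{err}(G)$ over all gaps of all tests is at most $2N\Delta$.*

*Proof* Let $u_1$ and $u_2$ be the uncovered lengths of $G$ on an edge of the first and of the second plateau of its test. A task on these plateaus that meets $G$ lies inside $G$. Its demand is 1 on the first plateau and $\alpha$ on the second. So there are integers $n_1,n_2$ with
$$|G|=n_1+u_1=\alpha n_2+u_2 .$$
Since $1/\alpha=1+1/(qM)$,
$$\frac{|G|}{qM}=\frac{|G|}{\alpha}-|G|=(n_2-n_1)+\frac{u_2}{\alpha}-u_1 .$$
As $\alpha\ge\frac12$ and $q\le N$, we get $\mathrm{err}(G)\le2NM(u_1+u_2)$. Each plateau has $M$ heavy edges, so the sum of $M(u_1+u_2)$ over all gaps of all tests is at most $\Delta$. □

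**Lemma 9** *If $\Delta\le B/(15N^2)$, then $X$ has a valid ordering.*

*Proof* Let $\lambda=M/10$. We successively narrow our attention to one window, one cell and one copy.

*Choosing a window.* Divide $[B,2B)$ into $2M^3$ windows of length $NM/2$. Each lies in a single band. Charge a window with the length of its imperfect heights, and with $\mathrm{err}(G)$ for each gap $G$, of any test, that it contains. By Lemma 8 the total charge is at most $3N\Delta$. So some window $W$ has charge at most $3N\Delta/(2M^3)\le\lambda$.

Call a gap $G\subseteq W$ of a test with modulus $q$ *short* if $|G|\le qM/2$. In this case $\mathrm{err}(G)=|G|$. A height of $W$ is *clean* if it is perfect and lies in no short gap. We have:

(a) The heights of $W$ that are not clean have total length at most $\lambda$.

(b) The errors of the gaps contained in $W$ sum to at most $\lambda$. In particular, such a gap has length at least $qM-\lambda$ if it contains a clean height.

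*Choosing a cell.* In a bit test, every gap contained in $W$ is short. By Observation 7, a clean height therefore has an active type exactly when it lies in a gap that is not contained in $W$. Such gaps have at most two endpoints in the interior of $W$ altogether.

The $2k$ bit tests thus cut $W$ into at most $4k+1$ open intervals. On each of these intervals, all clean heights agree in every bit of $a$ and of $a'$. Let $W'$ be the longest one, so that
$$|W'|\ge \frac{NM}{10k}=10sM .$$
The types of the clean heights of $W'$ differ only in their component $r\in R$. Hence:

(c) For each $r\in R$, the clean heights of $W'$ with component $r$ have total length at most $z_rM$.

*Choosing a copy.* By (a), there is a clean height $y_0$ within distance $\lambda$ of the midpoint of $W'$. Let $\kappa$ be the copy to which its component belongs. From now on we consider only the constraint tests of copy $\kappa$. By Observation 7, (a) and (c), any gap $G$ of such a test satisfies $|G\cap W'|\le sM+\lambda$. Consequently:

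(d) If such a gap contains a point within distance $2sM$ of the midpoint of $W'$, then it is contained in $W'$.

Let $G_0$ be the gap of the test for (C3) that contains $y_0$. By (d) it lies in $W'$, and by (b) it has length at least $sM-\lambda$. All its points are within distance $sM+2\lambda\le2sM$ of the midpoint.

For $x\in X$ let $Y_x$ be the set of clean heights of $G_0$ with component $(\kappa,x)$, and let $Y_A=\bigcup_{x\in A}Y_x$. Then $|Y_X|\ge sM-2\lambda$. Together with (c), this gives

$$z(A)M-2\lambda\le|Y_A|\le z(A)M\qquad\text{for every }A\subseteq X. \tag{3}$$

It also shows that the clean heights of copy $\kappa$ in $W'\setminus G_0$ have total length at most $2\lambda$. Using (a) and (d), we obtain:

(e) In any one constraint test of copy $\kappa$, the gaps that meet $Y_X$ lie in $W'$. The part of their union outside $Y_X$ has length at most $3\lambda$.

*Reading the ordering.* Fix $x\in X$ and consider the test for $(\{x\},z_x)$. Its gaps that meet $Y_x$ cover $Y_x$ and avoid every other $Y_{x'}$. By (3) and (e), their total length is at most $z_xM+3\lambda$. By (b), each of them has length at least $z_xM-\lambda$. Since $5\lambda<M$, there is only one such gap.

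Thus each $Y_x$ lies in an interval that avoids all other $Y_{x'}$, and it is nonempty by (3). Of any two of these sets, one therefore lies entirely below the other. Order $X$ accordingly.

Let $(U,q)$ be a constraint and let $A$ be a run of $U$ in this ordering. Consider the gaps of the test for $(U,q)$ that meet $Y_A$. They cover $Y_A$, and they avoid $Y_x$ for $x\notin U$, by Observation 7. They also avoid $Y_x$ for $x\in U\setminus A$, because some $Y_{x'}$ with $x'\notin U$ lies between $Y_A$ and $Y_x$.

By (3) and (e), the total length of these gaps is within $3\lambda$ of $z(A)M$. By (b), it is within $\lambda$ of a multiple of $qM$. Since $4\lambda<M$, the integer $z(A)$ is divisible by $q$. So the ordering is valid. □

It remains to choose $k$.

*Proof of Theorem 1* Decreasing $\varepsilon$ only strengthens the statement, so assume that $\varepsilon\le\frac34$ is rational. Let $k$ be the least positive integer for which $M^{\varepsilon}\ge10N$ and $B\ge1/\delta_1$. Since $M=2^k$ and $N=100ks$, both $M$ and $N$ are polynomial in $s$, and the reduction takes polynomial time. Put $\delta=1/B$ and $\xi=\delta^{1/4+\varepsilon}$. Then
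$$\frac1B\le\xi\le M^{-1-4\varepsilon}\le\frac1{10^4N^4M}.$$

If the 3-PARTITION instance is solvable, then (i) holds by Lemmas 4 and 5. Otherwise, by Lemmas 4 and 9 and by (2), every SAP solution has

$$\Delta>\frac{B}{15N^2}\ge\frac{w(J)}{150N^4M}\ge60\,\xi\,w(J). \tag{4}$$

This proves the first half of (ii).

For the second half, suppose that $J$ has a packing within $(1+\xi)c$. Choose $\theta$ uniformly from $[0,(1-2\xi)B]$. Delete the tasks that meet $[\theta,\theta+2\xi B)$, and lower the tasks above this interval by $2\xi B$. Since $B\le b(j)\le2B$, the result is a SAP solution. Each task is deleted with probability at most
$$\frac{2\xi B+1}{(1-2\xi)B}\le6\xi .$$
Hence some choice of $\theta$ contradicts (4). □

The construction also shows that one rate quoted in [3] needs correction. Lemma 4 there states that a $\delta$-small UFPP solution in a strip can be made contiguous at a loss of a $4\delta$ fraction of its weight. Apply this to the tasks of each band, with uniform capacity $\mu$, and stack the results above the base tasks. This would give $\Delta\le4w(J)/(NM^3)$. For an unsolvable instance and large $k$, this contradicts the bound $\Delta>w(J)/(150N^4M)$. The theorems of [3] are unaffected, since they only need a loss that tends to 0 with $\delta$, which follows from [4].

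## 5 A Matching Algorithm

We now turn to Theorem 2. We first explain how to pack one strip, and then how to decide which tasks go to which strip.

### 5.1 Packing a Strip

In the next two lemmas, $S$ is a task set whose demands are all at least $\mathrm{LOAD}(S)/\Gamma$, for some $\Gamma\ge1$. We fix $\gamma\in(0,1]$ and let $q=1+\lfloor\log_{1+\gamma}\Gamma\rfloor$.

**Lemma 10** *In polynomial time one can extend the paths of $S$, increasing the load on each edge by a factor of at most $1+\gamma$, and partition the extended paths into $O(q\log2q)$ laminar families.*

*Proof* First consider a set $Q\subseteq S$ of tasks that share an edge $e$. Its load is non-decreasing from its leftmost edge up to $e$. Scan these edges from the left. Open a new group of edges whenever the load reaches $1+\gamma$ times the load on the first edge of the current group. There are at most $q$ groups.

Extend each path of $Q$ to the beginning of the group in which it starts. The new load on an edge equals the old load on the last edge of its group, so it grows by a factor of at most $1+\gamma$. Do the same to the right of $e$. We call this *rounding* $Q$. It leaves at most $q$ left endpoints and $q$ right endpoints, and it does not enlarge the union of the paths.

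Next we build a binary tree. A node $u$ has a subpath $P_u$, and the root has $P$. We choose an edge $e_u\in P_u$ and round the set $Q_u$ of tasks that lie in $P_u$ and use $e_u$. The children of $u$ correspond to the nonempty subpaths on the two sides of $e_u$. Every task belongs to exactly one $Q_u$.

The edge $e_u$ is chosen as follows. For each ancestor $v$ at distance $a\ge1$ from $u$, put a mark of weight $(3/2)^{a-1}$ on every inner vertex of $P_u$ that is an endpoint of a rounded path of $Q_v$. Let $e_u$ be incident to a weighted median of the marks, or arbitrary if there are none. Then each child has at most half of the total weight on its inner vertices.

A child also receives at most $q$ new marks of weight 1. By induction, the total weight at every node is at most $4q$, because $\frac32\cdot\frac{4q}2+q=4q$.

Let $\ell$ be the least positive integer such that no mark comes from distance $\ell$ or more. Then $\ell\le2+\log_{3/2}(4q)$. Color each task of $Q_u$ by a pair: the depth of $u$ modulo $\ell$, and the rank of its left endpoint among those of the rounded $Q_u$. This uses at most $q\ell$ colors.

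Consider two paths of the same color. If they belong to the same node, they have the same left endpoint and are nested. If they belong to incomparable nodes, they are edge-disjoint. Otherwise one belongs to a node $u$ and the other to an ancestor at distance at least $\ell$. The latter has no endpoint at an inner vertex of $P_u$, so it contains $P_u$ or is edge-disjoint from it. □

An *$H$-box* consists of a subpath, a set of tasks whose paths lie in it, and a packing of these tasks with $h(j)<H$. Note that tops may exceed $H$.

**Lemma 11** *For any $H>0$, the set $S$ can be partitioned in polynomial time into $H$-boxes such that each edge $e$ lies in at most $(1+\gamma)\,d(S(e))/H+O(q\log2q)$ boxes.*

*Proof* Apply Lemma 10, and consider one laminar family $F$ with its extended paths. Sort $F$ by non-increasing path length. Let $g(j)$ be the total demand of the earlier tasks whose paths contain that of $j$. Then $g$ is a packing, and on each edge $e$ it fills exactly $[0,d(F(e)))$.

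Define the *level* of $j$ as $\lfloor g(j)/H\rfloor$. For each level $l$, open a box on each distinct inclusion-maximal path of that level. Put every task $j$ of level $l$ into the box of that level that contains its path, at height $g(j)-lH$.

Boxes of the same level are edge-disjoint. If a box of level $l$ contains $e$, then $lH<d(F(e))$. So at most $d(F(e))/H+1$ boxes of $F$ contain $e$. Summing over the families proves the lemma. □

From here on, $\eta$ is the reciprocal of a sufficiently large integer, and $\zeta=\eta\log^2(1/\eta)$. The next lemma makes no assumption on the demands.

**Lemma 12** *Let $\mathrm{LOAD}(S)\le L$. In polynomial time one can discard a set of tasks, of which $O(\eta^{-2})$ use any one edge, and pack the rest of $S$ with makespan $(1+O(\zeta))L$. Every discarded task has demand greater than $\eta^3L$.*

*Proof* Scale so that $L=1$. We first merge the tiny tasks. Let $\tau_i=\eta^{8\cdot2^i}$ for $i\ge0$. We perform one round for each $i$, from the largest $i$ such that some demand is at most $\tau_i$ down to $i=0$. Before round $i$, all demands will exceed $\tau_i^2$ and the load will be at most 2.

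In the round with $\tau=\tau_i$, apply Lemma 11 to the tasks of demand at most $\tau$, with
$$\Gamma=2\tau^{-2},\qquad\gamma=\tau^{1/4},\qquad H=\tau^{1/2}-\tau .$$
The contents of each box have tops below $\tau^{1/2}$. Replace the box by one *composite* task of demand $\tau^{1/2}$ on its subpath. All demands now exceed $\tau$, as the next round requires.

Since $q\log2q=O(\tau^{-1/4}\log^2(1/\tau))$, the load on each edge grows by $O(\tau^{1/4}\log^2(1/\tau))$. Over all rounds these increments sum to $O(\eta^2\log^2(1/\eta))\le\eta$. At the end the load is at most $1+\eta$, all demands exceed $\eta^8$, and composite tasks have demand $\eta^4$.

Apply Lemma 11 once more, to all current tasks, with $\Gamma=2\eta^{-8}$, $\gamma=\eta$ and $H=\eta^2$. The number of boxes on any edge is at most
$$(1+\eta)^2\eta^{-2}+O(\eta^{-1}\log^2(1/\eta))=(1+O(\zeta))\,\eta^{-2}.$$

Discard every task whose top in its box exceeds $\eta^2+\eta^3$. Such a task has demand greater than $\eta^3$, so it is not composite. It occupies height $\eta^2$ of its box, so each box discards at most one task on each edge.

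The boxes are now rectangles of equal height $\eta^2+\eta^3$. An optimal coloring of their interval graph packs them with makespan $1+O(\zeta)$. Finally, replace the composite tasks by their contents. □

### 5.2 Assigning Tasks to Strips

Assume that the instance is $\eta^4$-small. For $i\in\mathbb Z$ let $y_i=(1+\eta)^i$. *Strip* $i$ is the interval $[y_{i-1},y_i)$, and its capacity is $y_i-y_{i-1}$. Let $J_t=\{j:2^t\le b(j)<2^{t+1}\}$. A task $j\in J_t$ has the following *options*:

- any strip $i$ with $y_i>\eta2^t$ and $y_{i-1}<b(j)$;
- the *reserve* of $J_t$, which has capacity $\eta2^t$;
- rejection, denoted by $\bot$.

There is an integer $K=O(\eta^{-1}\log(1/\eta))$ such that the tasks of any one set $J_t$ have at most $K$ options altogether. We use the following linear program, with a variable for each task and each of its options:

$$\begin{aligned}\max\ &\sum_jw_j(1-x_{j\bot})\\ \text{s.t. }&\sum_ox_{jo}=1&&\forall j\in J\\ &\sum_{j\in J(e)}d_jx_{jo}\le\mathrm{capacity}(o)&&\forall e\in E,\ o\ne\bot\\ &x\ge0 .\end{aligned}\tag{5}$$

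**Observation 13** *Suppose that each $j\in S$ is given a subinterval of $[0,b(j))$ of length $\beta d_j$, where $\beta\le1$, and that tasks sharing an edge get disjoint intervals. Then (5) has a solution with $x_{j\bot}=1-\beta$ for all $j\in S$.*

*Proof* For a strip $o$ that is an option of $j$, let $d_jx_{jo}$ be the length of the part of the interval of $j$ that lies in $o$. If $j\in J_t$, the rest of its interval lies in $[0,\eta2^t)$, and we assign it to the reserve in the same way. Tasks outside $S$ are rejected. □

**Lemma 14** *Let $x$ be a solution of (5) and let $T\subseteq J_t$. In polynomial time one can assign to each $j\in T$ an option $o$ with $x_{jo}>0$, so that the sets $T_o$ of tasks assigned to $o$ satisfy*
$$w(T_\bot)\le\sum_{j\in T}w_jx_{j\bot}\qquad\text{and}\qquad|T_o(e)|\le\sum_{j\in T(e)}x_{jo}+K\quad\text{for all }o\text{ and }e .$$

*Proof* Let $l_0=\lceil\log_2(nK)\rceil$. Round all values down to multiples of $2^{-l_0}$. If a task now has a deficit, add it to one of its options other than $\bot$ whose value was positive. Each sum $\sum_{j\in T(e)}x_{jo}$ grows by at most $nK2^{-l_0}\le1$, and no $x_{j\bot}$ grows.

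For $l=l_0,\dots,1$ proceed as follows. Each task has an even number of options whose values are odd multiples of $2^{-l}$. Pair these options arbitrarily. For each pair $\{o,o'\}$, split the tasks that chose this pair using Observation 3. Move $2^{-l}$ from $o$ to $o'$ in one half, and from $o'$ to $o$ in the other. If the pair contains $\bot$, choose the roles of the halves so that the fractionally rejected weight does not grow.

All values become multiples of $2^{-l+1}$, zero values stay zero, and each sum changes by at most $(K-1)2^{-l}$. At the end the values are integral, and the total increase of each sum is at most $K$. □

### 5.3 Stacking the Strips

The tasks that do not find room in a strip are packed by the following result.

**Theorem 3** ([8]) *Any task set $S$ can be packed in polynomial time with makespan at most $3\,\mathrm{LOAD}(S)$.*

Algorithm **Round-and-Stack** turns a solution of (5) into a packing. It keeps an *overflow set* $O_t\subseteq J_t$ for each $t$, which is initially empty.

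**Algorithm 1: Round-and-Stack** $(J,x)$

1. For each nonempty group $T=\{j\in J_t:y_{r-1}<d_j\le y_r\}$, where $t,r\in\mathbb Z$, compute the sets $T_o$ of Lemma 14, and reject $T_\bot$.
2. For each group and each $o\ne\bot$, apply Observation 2 to $T_o$, and move the resulting subset to $O_t$.
3. Move the tasks that remain in the reserve of $J_t$ to $O_t$.
4. Pack the tasks that remain in strip $i$ by Lemma 12, with $L=(1+\eta)(y_i-y_{i-1})$. Move each discarded task to its overflow set. Give this packing the *key* $y_i$.
5. Pack each $O_t$ by Theorem 3, and give this packing the key $2^t$.
6. Stack all packings in non-decreasing order of their keys.

**Lemma 15** *Algorithm Round-and-Stack runs in time polynomial in its input and $1/\eta$. It packs, within $(1+O(\zeta))c$, a set whose weight is at least the value of $x$ and which contains every task with $x_{j\bot}=0$.*

*Proof* Only nonempty groups and strips are processed, so the running time is polynomial. Tasks are rejected only in Line 1, so the claims about the packed set follow from Lemma 14.

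After Line 2, at most $\max\{0,|T_o(e)|-K\}\le\sum_{j\in T(e)}x_{jo}$ tasks of $T_o$ use $e$. Demands in a group differ by a factor of at most $1+\eta$. Hence the remaining load of each option is at most $1+\eta$ times its capacity. This justifies Line 4.

Next we bound $\mathrm{LOAD}(O_t)$. Demands in $J_t$ are less than $\eta^42^{t+1}$.

- Line 2 contributes at most $K\cdot2Ky_r$ for the group with index $r$. These terms form a geometric series, whose sum is $O(K^2\eta^32^t)=O(\zeta2^t)$.
- Line 3 contributes at most $(1+\eta)\eta2^t$.
- Line 4 contributes at most $K\cdot O(\eta^{-2})\cdot\eta^42^{t+1}=O(\zeta2^t)$.

Thus $O_t$ is packed with makespan $O(\zeta2^t)$, and strip $i$ with makespan $(1+O(\zeta))(y_i-y_{i-1})$. For any $y>0$, the packings whose keys are at most $y$ therefore have total height at most $(1+O(\zeta))y$. Every task $j$ lies in a packing whose key is at most $(1+\eta)b(j)$, so its top is at most $(1+O(\zeta))b(j)$. □

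*Proof of Theorem 2* If $\delta\le1/n$, then all tasks fit within $c$ by Observation 1. Otherwise let $\eta=1/\lfloor(2\delta)^{-1/4}\rfloor$. Then $1/\eta\le n$ and $2\delta\le\eta^4$, and (5) has polynomial size. Let $1+\xi$ be a rational upper bound on the factor in Lemma 15, with $\xi=O(\delta^{1/4}\log^2(1/\delta))$. Choose $\delta_0$ so that $\eta$ is small enough for Sect. 5.1 and $\xi\le1$.

For SAP, solve (5) for the capacities $c'=c/(1+\xi)$, with respect to which the instance is $\eta^4$-small. Take an optimal SAP solution for $c$, and divide both endpoints of every occupied interval by $1+\xi$. By Observation 13, the value of the program is at least $\mathrm{OPT}/(1+\xi)$. Lemma 15 gives a set of at least this weight, packed within $(1+\xi)c'=c$.

For EDSA, let $\rho^*\ge1$ be the optimum. Try $\rho=1,\,1+\eta,\,(1+\eta)^2,\dots$ until (5), for the capacities $\rho c$, has a solution with $x_{j\bot}=0$ for all $j$. By Observation 13 this happens for some $\rho\le(1+\eta)\rho^*$. By Observation 1 it takes polynomially many trials. Lemma 15 then packs all tasks within $(1+\xi)(1+\eta)\rho^*c$. □

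## 6 Conclusion

Unless P = NP, the threshold for polynomial time approximation of $\delta$-small SAP and EDSA, with $\delta$ part of the input, is $1+\delta^{1/4\pm o(1)}$.

For EDSA this exponent depends on the capacities being non-uniform. With uniform capacities, Lemma 12 with $\eta\approx\delta^{1/3}$ discards nothing and gives ratio $1+O(\delta^{1/3}\log^2(1/\delta))$. So letting the capacities vary by a factor of 2 already makes the problem strictly harder.

Bar-Yehuda et al. [3] also suggested a transformation from UFPP to SAP for small tasks with non-uniform capacities. Any such transformation must lose a factor of 2, which is why (5) keeps track of heights. To see this, take three edges with capacities $1,2,1$, in the spirit of [3, Fig. 1a]. Put tiny tasks of total demand 1 on the first two edges, and the same on the last two. This is a UFPP solution, but all tasks share an edge and have $b(j)=1$.

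Two questions remain. The first is whether the factor $\delta^{\varepsilon}$ in Theorem 1 can be replaced by an inverse polylogarithmic one under a stronger complexity assumption. The second is to find the corresponding threshold on ring networks.
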